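\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newcommand{\les}{\lesssim}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Exact detection boundary for dispersion parameter change\\ in diffusion processes with outliers at path-dependent times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion process is observed at $n$ equidistant times in $[0,1]$, and some observations are replaced by outliers. The outlier times may depend in any way on the past and present of the path. Suppose that the outlier values have bounded conditional densities, that their proportion is at most $\eps$, and that the change point is at distance at least $\tau>\eps$ from both ends. We show that the smallest detectable change in the logarithm of the dispersion parameter is asymptotically
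\[
\sqrt{\frac{\pi e}{2}}\ \frac{\log\{\tau/(\tau-\eps)\}}{\log n}.
\]
An explicit test attains this boundary without knowing $\eps$ or the positions of the outliers, and knowing them does not lower it. We also treat the case where the positions are known but only $n^\beta$ clean observations are guaranteed near each end. For $1/2<\beta<1$, the critical ratio of the dispersions is the squared ratio of Davis's best constants in the $L^{2\beta}$ inequalities for stopped Brownian motion. For $\beta\le1/2$, no fixed change is detectable. The lower bounds are obtained by stopping two Gaussian random walks with different variances so that time and position have the same joint law.
\end{abstract}

\section{Introduction}

The dispersion parameter of a diffusion process measures volatility, and its constancy has been studied extensively. For tests and change point estimators based on discrete observations, see Song and Lee (2009) and Iacus and Yoshida (2012). Optimal tests for nonparametric alternatives are given by Bibinger et al.\ (2017) and Brutsche and Riepl (2026). In these works the process is recorded without outliers.

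Song (2019) pointed out that outliers can both imitate and hide a dispersion change. His CUSUM test trims the squared residuals computed from the robust estimator of Lee and Song (2013). Its null distribution is derived for clean data, and its robustness is demonstrated by simulations in which the outlier times are independent of the process. Theory under contamination has since been developed by Eguchi and Masuda (2025). They allow the outliers to be adapted to the process and obtain $\sqrt n$-consistent estimators, provided that the number of outliers stays bounded. For independent observations with a positive proportion of outliers, Li and Yu (2021) showed that a mean change must exceed a level set by that proportion, however large the sample is.

This paper takes up the question behind Song's test: when can a change be told apart from contamination? We allow a positive proportion of outliers whose times depend on the path. Such dependence is natural, since recording failures and trading halts are often triggered by price movements. It also alters the problem. Even if every outlier is found and removed, the remaining increments form a selected sample, and trimming does not undo the selection. The retained times are stopping times, so the setting is related to that of endogenous sampling; see Fukasawa (2010) and Li et al.\ (2014). The limit theorems there require the gaps between observations to be small. Here we restrict only the total number of outliers.

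We determine the detection boundary, including its constant, on a fixed time interval. If the outlier values have bounded conditional densities and their proportion $\eps$ is below the minimal segment length $\tau$, the boundary is the one displayed in the abstract. In particular, every fixed change is detectable, but no polynomial rate is possible. The optimal test uses the increments \emph{across} runs of outliers, with weights that decrease with the logarithm of the run length. We then let the number of clean observations be as small as $n^\beta$, assuming that the outliers are flagged. A fixed range of changes then becomes undetectable, and we identify this range exactly. To the best of our knowledge, neither boundary was known, even in order of magnitude.

Several ingredients are classical. The upper bounds follow the method of space-time supermartingales used by Davis (1976), and the second one uses his inequalities directly. Exit times from square-root boundaries go back to Breiman (1967) and Shepp (1967), and the description of stopping distributions by potentials to Rost (1971). The new points are the construction of one stopping distribution that serves two different variances, and a score whose worst-case bias matches it. A logarithmic rate also occurs in Comminges et al.\ (2021), who estimate the variance of independent Gaussian variables with sparse deterministic mean shifts. There the difficulty is that the shifted observations cannot be identified. In our problem it persists when all outliers are identified.

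Section 2 describes the model and the tests and states the results. Section 3 discusses their scope, and Section 4 contains the proofs.

\section{Main Result}

Let $W$ be a standard Wiener process with respect to a filtration $(\mathcal F_t)$, and let
\begin{equation}\label{model}
dX_t=a_t\,dt+\sigma_t\,dW_t,\qquad 0\le t\le1 .
\end{equation}
The drift is unknown and may, for example, be of the form $a(X_t,\theta)$. Put $t_i=i/n$. We observe $Y_1,\dots,Y_n$, where $Y_i=X_{t_i}$ if $p_i=0$ and $Y_i$ is an outlier if $p_i=1$. Observations with $p_i=0$ are called clean. For a fixed $\Lambda>1$, we use the following conditions.

\begin{enumerate}
\item[\bf A0.] The process $a$ is progressively measurable with $E\int_0^1a_t^4dt\le\Lambda$. The function $\sigma_t$ is deterministic with values in $[1/\Lambda,\Lambda]$.
\item[\bf A1.] $(p_i,Y_i)$ is $\mathcal F_{t_i}$-measurable for each $i$.
\item[\bf A2.] $P(p_i=1,\ Y_i\in dy\,|\,\mathcal F_{t_{i-1}})\le\Lambda\,dy$ for each $i$.
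\item[\bf A3.] $\sum_{i=1}^np_i\le\eps n$.
\end{enumerate}

Condition {\bf A1} lets the outliers depend on the whole path up to the present, including its unobserved part. Condition {\bf A2} concerns only their values. Both hold for the scheme $Y_i=X_{t_i}+p_i|V_i|\sgn(X_{t_i})$ with Gaussian $V_i$ used in Song (2019), and they continue to hold when $p_i$ is allowed to depend on the path up to $t_i$.

Fix $\tau\in(0,1/2)$. The hypotheses are
\begin{align*}
H_0:&\quad \sigma_t\text{ is constant},\\
H_1(\rho):&\quad \sigma_t=\sigma_11_{\{t\le s\}}+\sigma_21_{\{t>s\}}\ \text{ with } s\in[\tau,1-\tau]\text{ and }|\log(\sigma_2/\sigma_1)|\ge\rho .
\end{align*}
The \emph{risk} of a test is its largest type I error plus its largest type II error. The suprema run over all filtered spaces, drifts, dispersions and outlier mechanisms that satisfy the stated conditions. Under either hypothesis the dispersion is constant on each of the windows
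\[
I_1=\{1,\dots,\lfloor\tau n\rfloor\},\qquad I_2=\{n-\lfloor\tau n\rfloor+1,\dots,n\}.
\]
We write $\phi_v$ for the $N(0,v)$ density, $\phi=\phi_1$, and $Z$ for a standard normal variable. Finally, set
\[
H(z)=z^2-1,\qquad K=\frac{EH(Z)^2}{E|H(Z)|}=\frac1{2\phi(1)}=\sqrt{\frac{\pi e}{2}} .
\]

\subsection{Test under a fixed proportion of outliers}

For large $n$, let $L=n/(\log n)^8$, $\ell=\log L$ and $\eta=\ell^{-1/6}$. Thus $\ell\sim\log n$. The procedure has three steps.

First, \emph{retain} the index $i$ if at least three of the $\lceil\ell\rceil$ preceding observations lie within $\ell^2/\sqrt n$ of $Y_i$. This rule does not look ahead, so the retained times are stopping times.

Second, we assign a score to each increment between retained observations. Let $w$ be the even, continuously differentiable solution of
\begin{equation}\label{ode}
\tfrac12w''-\tfrac12zw'+w=H-K\sgn H,\qquad w(0)=w'(0)=0 .
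\end{equation}
For $q\in(0,1)$, put $\gamma=\ell^{-1}\log(1/q)$ and define, for $u\ge0$ and $t\ge1$,
\begin{align*}
\omega(u)&=\int_u^\infty\gamma e^{-\gamma v}\min\Big\{1,\frac{(\ell-v)_+}{\sqrt\ell}\Big\}\,dv,\\
g_q(t,x)&=t\,\big\{\omega(\log t)H(x/\sqrt t)-\omega'(\log t)\,w(x/\sqrt t)\big\}.
\end{align*}
The weight $\omega(\log t)$ is close to $(t^{-\gamma}-q)_+$. The term with $w$ is a correction that limits the bias a stopping rule can create. Let $I$ be a window of consecutive indices, and let $k_1<\dots<k_N$ be its retained indices. For a trial dispersion $c$, set
\[
S_I(c,q)=\sum_{j=1}^{N-1}\Big\{g_q\Big(k_{j+1}-k_j,\ \frac{\sqrt n\,(Y_{k_{j+1}}-Y_{k_j})}{c}\Big)-Eg_q(1,Z)\Big\}.
\]

Third, let $\hat q$ be the largest multiple of $\eta$ not exceeding $\min\{N/|I|,1-\eta\}$, and let
\[
\mathcal C=\{e^{j/\ell^2}:j\in\mathbb Z\}\cap[1/(2\Lambda),2\Lambda].
\]
Define
\[
\hat\sigma_I=\max\{c\in\mathcal C:S_I(c,\hat q)>0\},\qquad
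r_I=\frac1\ell\Big(\frac K2\log\frac1{\hat q}+\eta\Big).
\]
If $\hat q=0$ or the set is empty, put $\hat\sigma_I=1$ and $r_I=\infty$.

\begin{thm}\label{T1}
Fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] Assume {\bf A0}--{\bf A2}. Let $I=\{i_0+1,\dots,i_1\}$ be a deterministic window with $|I|\ge\lfloor\tau n\rfloor$. Suppose that $\sigma_t=\sigma$ on $(t_{i_0},t_{i_1})$ and that the proportion $\eps_I$ of outliers in $I$ is at most $\eps$. Then, uniformly over such models,
\[
P\big(|\log(\hat\sigma_I/\sigma)|\le r_I\big)\to1,\qquad
r_I\log n\le\frac K2\log\frac1{1-\eps_I}+o_P(1).
\]
\item[(ii)] Let $0<x<\frac K2\log\frac1{1-\eps}$. Every estimator $\tilde\sigma$, even one that is given the $p_i$, satisfies
\[
\liminf_{n\to\infty}\ \sup P\big(|\log(\tilde\sigma/\sigma)|>x/\log n\big)\ge\tfrac12,
\]
where the supremum is over models with constant dispersion $\sigma$ satisfying {\bf A0}--{\bf A3}.
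\end{enumerate}
\end{thm}

The proposed test rejects $H_0$ when
\begin{equation}\label{test}
|\log\hat\sigma_{I_1}-\log\hat\sigma_{I_2}|>r_{I_1}+r_{I_2}.
\end{equation}
It does not use $\eps$, and it needs $O(n\log^2n)$ evaluations of $g_q$. Our first main result is that it attains the exact detection boundary.

\begin{thm}\label{T2}
Assume {\bf A0}--{\bf A3} with $0<\eps<\tau$. Let $\rho=x/\log n$ with $x>0$ fixed, and put
\[
x^*=\sqrt{\frac{\pi e}2}\ \log\frac{\tau}{\tau-\eps}.
\]
\begin{enumerate}
\item[(i)] If $x>x^*$, the risk of the test \eqref{test} tends to $0$.
\item[(ii)] If $x<x^*$, the infimum of the risk over all tests tends to $1$. This remains true if the $p_i$ are observed and the drift is known to vanish.
\end{enumerate}
\end{thm}

\subsection{Test when almost all observations are outliers}

We now replace {\bf A2} and {\bf A3} by the following condition, where $0<\beta<1$.
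\begin{enumerate}
\item[\bf A4.] The $p_i$ are observed, and each of $I_1$ and $I_2$ contains at least $n^\beta$ clean observations.
\end{enumerate}
For $b\in(1/2,1]$, consider Hermite's equation
\begin{equation}\label{hermite}
u''-zu'+2bu=0 .
\end{equation}
Let $\nu(b)$ be the smallest positive zero of the even solution $u_1(z)={}_1F_1(-b;1/2;z^2/2)$. Let $\mu(b)$ be the largest zero of the solution $u_2(z)=e^{z^2/4}D_{2b}(z)$, where $D_{2b}$ is the parabolic cylinder function; this solution grows like $z^{2b}$ at $+\infty$.

Thus $b$ is the principal Dirichlet eigenvalue of the Ornstein--Uhlenbeck operator $-\frac12(u''-zu')$ both on $(-\nu(b),\nu(b))$ and on $(\mu(b),\infty)$. This eigenvalue is continuous and strictly monotone in the endpoint. The solutions $z^2-1$ and $z$ give $\nu(1)=\mu(1)=1$ and $\mu(\frac12+)=0$. Hence
\[
\lambda(b)=\nu(b)/\mu(b)
\]
decreases continuously and strictly from $\infty$ to $1$ on $(1/2,1]$. We put $\lambda(b)=\infty$ for $b\le1/2$.

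If $v_1<\dots<v_N$ are the times of the clean observations in a window $I$, define
\[
R_I(b)=\bigg(\frac{\sum_{j<N}|X_{v_{j+1}}-X_{v_j}|^{2b}}{\sum_{j<N}(v_{j+1}-v_j)^{b}}\bigg)^{1/(2b)} .
\]

\begin{thm}\label{T3}
Assume {\bf A0}, {\bf A1} and {\bf A4}, and fix $\rho\in(0,2\log\Lambda]$.
\begin{enumerate}
\item[(i)] If $e^\rho>\lambda(\beta)^2$, choose $b\in(1/2,\beta)$ with $e^\rho>\lambda(b)^2$. The test that rejects $H_0$ when $|\log R_{I_1}(b)-\log R_{I_2}(b)|>\rho/2$ has risk tending to $0$.
\item[(ii)] If $e^\rho<\lambda(\beta)^2$, and in particular if $\beta\le1/2$, the infimum of the risk over all tests tends to $1$. This remains true if the drift is known to vanish.
\end{enumerate}
\end{thm}

\medskip
\noindent{\bf Remark 1.} Redescending trimming functions aim to discard both increments adjacent to an outlier. Under {\bf A1}, doing this perfectly makes some fixed changes undetectable. Take zero drift and a variance $v\in\{1,e^{2\delta}\}$. After a clean observation, keep the next one clean with probability $\min\{\phi_1(x),\phi_{e^{2\delta}}(x)\}/\phi_v(x)$, where $x$ is $\sqrt n$ times the increment. After an outlier, always keep the next observation clean. The outlier pattern and the increments between adjacent clean observations then have the same joint law for both values of $v$. The proportion of outliers is at most $\delta/K+o_P(1)$. The increments across outliers are therefore indispensable.

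\medskip
\noindent{\bf Remark 2.} The two regimes fit together. Differentiating \eqref{hermite} in $b$ and integrating against $H\phi$ gives
\[
\nu'(1)=-K\int_0^1H^2\phi,\qquad \mu'(1)=K\int_1^\infty H^2\phi .
\]
Thus $\log\lambda(\beta)\sim K(1-\beta)$ as $\beta\uparrow1$. Formally setting $n^\beta=(1-\eps)n$ gives the length of the interval for $\log\sigma$ in Theorem \ref{T1}. The same small-perturbation constant, in the form $(2\pi e)^{-1/2}$, is known from the anomalous exponent of Barenblatt's equation with two diffusivities (Goldenfeld et al., 1990). Neither observation is used in the proofs.

\medskip
\noindent{\bf Remark 3.} The least favorable mechanisms use independent $N(0,1)$ values as outliers, so all the harm comes from their timing. They produce runs of outliers of widely varying lengths. The lower bounds consequently hold in every larger contamination model, but they do not apply when long runs are ruled out in advance.

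\section{Concluding remarks}

We have found the exact limits of testing for a dispersion change when outlier times are adapted to the path. With a fixed proportion $\eps<\tau$ of outliers satisfying {\bf A2}, the boundary has order $1/\log n$ and constant $x^*$. With $n^\beta$ clean observations at known positions in each end window, it is the fixed ratio $\lambda(\beta)^2$.

The results are asymptotic and concern a fixed time span. The tuning sequences were chosen to keep the proofs short, and we make no claim about finite samples. The upper bounds do not cover outliers that anticipate the path, or unflagged outliers that imitate a diffusion and so violate {\bf A2}. It remains open how Theorem \ref{T3} changes when the flags are withheld and {\bf A2} is assumed instead.

\section{Proofs}

We write $A\les B$ if $A\le CB$, where $C$ depends only on the fixed parameters. All stochastic orders are uniform over the models considered. Rescale time by $U_t=\sqrt nX_{t/n}$, $0\le t\le n$. Then $U$ has dispersion $\sigma_{t/n}$ and drift $\tilde a_t=a_{t/n}/\sqrt n$, with
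\begin{equation}\label{drift}
\int_0^n\tilde a_t^2dt=\int_0^1a_t^2dt,\qquad \int_0^n\tilde a_t^4dt=\frac1n\int_0^1a_t^4dt .
\end{equation}
In Lemmas \ref{L1}--\ref{L4} we work under the assumptions of Theorem \ref{T1}(i) and take $q\ge q_0:=(1-\eps)/2$. In particular, $\gamma\les1/\ell$.

\begin{lm}\label{L1}
With $z=x/\sqrt t$, we have
\begin{equation}\label{gb}
|g_q(t,x)|\les L(1+|z|^3),\qquad |\partial_xg_q(t,x)|\les\sqrt{t\wedge L}\,(1+z^2).
\end{equation}
For every real $d$ and almost every $(t,x)$,
\begin{equation}\label{gen}
\Big(\partial_t+\frac{1+d}2\partial_x^2\Big)g_q
=d\,\omega+K\omega'\sgn H(z)+O\big((\ell^{-3/2}+|d|\ell^{-1})(1+z^4)\big),
\end{equation}
where $\omega$ and $\omega'$ are evaluated at $\log t$. Moreover,
\begin{equation}\label{om}
\omega(0)=1-q+O(\ell^{-1/2}),\qquad |\omega'|\le\gamma(\omega+q)+O(\ell^{-3/2}).
\end{equation}
\end{lm}

\begin{proof}
Put $\mathcal Au=\frac12u''-\frac12zu'+u$ and $F=H-K\sgn H$. Since $\mathcal AH=0$ and $\mathcal Aw=F$,
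\[
\{\phi(Hw'-H'w)\}'=2\phi HF .
\]
The definition of $K$ gives $\int_0^\infty\phi HF=0$. Hence, for $z\ge2$,
\[
(w/H)'(z)=-\frac{2}{\phi(z)H(z)^2}\int_z^\infty\phi HF=O(1/z).
\]
It follows that $w=O(z^2\log z)$ and $w'=O(z\log z)$. Together with \eqref{ode}, this gives
\[
|w|+|w''|\les1+|z|^3,\qquad |w'|\les1+z^2 .
\]

On $[0,\ell]$ we have $0\le e^{-\gamma u}-q-\omega(u)\le\gamma\sqrt\ell$ and $|\omega'(u)|\le\gamma e^{-\gamma u}$. Both $\omega$ and $\omega'$ vanish on $[\ell,\infty)$. This proves \eqref{om} and \eqref{gb}. Also, $\omega'$ is Lipschitz with $|\omega''|\le\gamma^2+\gamma/\sqrt\ell\les\ell^{-3/2}$.

For functions $h$ and $u$, direct differentiation gives
\[
(\partial_t+\tfrac12\partial_x^2)\{t\,h(\log t)u(z)\}=h\,\mathcal Au+h'u .
\]
Therefore $(\partial_t+\frac12\partial_x^2)g_q=K\omega'\sgn H-\omega''w$. Since $\partial_x^2g_q=2\omega-\omega'w''$, we obtain \eqref{gen}.
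\end{proof}

Call the retained indices in $I$, together with $i_1$, the \emph{knots}. Let $\tilde S(c,q)$ be defined like $S_I(c,q)$, but with the sum over consecutive knots and with $U_k$ in place of $\sqrt nY_k$.

\begin{lm}\label{L2}
With probability tending to one, all but $O(n/\ell)$ clean indices are retained, and
\[
\sup_{c\in\mathcal C,\ q_0\le q<1}|S_I(c,q)-\tilde S(c,q)|\les n\ell^{-5}.
\]
\end{lm}

\begin{proof}
A Gaussian union bound and \eqref{drift} show that, with probability tending to one,
\begin{equation}\label{mod}
|U_j-U_i|\le\ell\sqrt{j-i}\qquad\text{for all }0\le i<j\le n .
\end{equation}
Put $B=\lceil\ell\rceil$. Under \eqref{mod}, clean observations at most $B$ steps apart differ by at most $\ell^2/\sqrt n$. In a block of $B$ consecutive indices, every clean index except the first three is therefore retained. This proves the first assertion.

Call an outlier \emph{close} if it lies within $2\ell^2/\sqrt n$ of one of the $B$ preceding observations. By {\bf A2}, the conditional probability given $\mathcal F_{t_{i-1}}$ that $Y_i$ is a close outlier is $O(\ell^3/\sqrt n)$. By Markov's inequality, there are at most $\ell^4\sqrt n$ close outliers with probability tending to one. By successive conditioning, the probability that some $B$ consecutive indices contain three close outliers is $O(nB^2\ell^9n^{-3/2})=o(1)$. We work outside these exceptional events.

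Every retained outlier is close. If the three observations that caused its retention were all outliers, the last three of these four outliers would be close, which is excluded. So one of the three is clean, and $|\sqrt nY_i-U_i|\le2\ell^2$.

Replacing $\sqrt nY$ by $U$ thus affects at most $2\ell^4\sqrt n$ terms of $S_I$. By \eqref{gb} and \eqref{mod}, a term with gap length $t$ changes by $O(\ell^6\sqrt t)$. The gap lengths sum to at most $n$, so the Cauchy--Schwarz inequality bounds the total change by $O(\ell^8n^{3/4})$. The additional term ending at $i_1$ is $O(L\ell^3)=O(n\ell^{-5})$.
\end{proof}

For $t$ after the first knot and at most $i_1$, let $k(t)$ be the last knot strictly before $t$. Define
\[
A_t=t-k(t),\qquad Z_t=\frac{U_t-U_{k(t)}}{\sigma\sqrt{A_t}},\qquad G=\{t:A_t>1\}.
\]
By {\bf A1}, these processes are adapted. The Lebesgue measure of $G$ is at most $|I|-N$.

\begin{lm}\label{L3}
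$E\int_GZ_t^4dt\les n$.
\end{lm}

\begin{proof}
Between two knots, It\^o's formula shows that $A_tZ_t^4$ has drift
\[
-Z_t^4+6Z_t^2+4\sigma^{-1}\tilde a_t\sqrt{A_t}\,Z_t^3\le-\tfrac12Z_t^4+C+Cn^2\tilde a_t^4,
\]
where we used Young's inequality and $A_t\le n$. Integrate over the components of $G$. The terminal values are nonnegative. The initial values sum to at most $\sigma^{-4}\sum_i(U_{i+1}-U_i)^4$, whose expectation is $O(n)$. Localizing the stochastic integral, taking expectations and using \eqref{drift} gives the claim.
\end{proof}

\begin{lm}\label{L4}
With probability tending to one, the following holds simultaneously for all $c\in\mathcal C$ and all multiples $q$ of $\eta$ with $q_0\le q\le\min\{N/|I|,1-\eta\}$. If $d=\sigma^2/c^2-1$ satisfies $|d|\ge K\gamma+\eta/\ell$, then $\sgn(d)\,S_I(c,q)>0$.
\end{lm}

\begin{proof}
The values of $d$ are bounded, and there are $O(\ell^3)$ pairs $(c,q)$ in the deterministic grid. Split each term of $\tilde S$ into its value after the first unit step and its subsequent change.

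Consider the first steps. By \eqref{gb} and \eqref{drift}, removing the drift changes their sum by $O_P(\sqrt n)$, uniformly in $(c,q)$. Whether $i$ is a knot is known at time $i$. After removal of the drift, each first step therefore has conditional mean
\begin{align*}
Eg_q(1,\sqrt{1+d}\,Z)-Eg_q(1,Z)
&=\omega(0)d-\omega'(0)\{Ew(\sqrt{1+d}\,Z)-Ew(Z)\}\\
&=(1-q)d+O(|d|\ell^{-1/2}).
\end{align*}
There are $N-1$ or $N$ such steps, and their centered sum has variance $O(n)$.

For the subsequent changes, apply It\^o's formula to $g_q(A_t,(U_t-U_{k(t)})/c)$ on $G$. This is legitimate because $w'$ is locally Lipschitz and $\omega'$ is Lipschitz. By \eqref{gb},
\[
\int_G(\partial_xg_q)^2dt\les L\int_G(1+Z_t^4)\,dt .
\]
By Lemma \ref{L3}, the stochastic integral has variance $O(Ln)$. By the Cauchy--Schwarz inequality and \eqref{drift}, the contribution of $\tilde a$ is $O_P(\sqrt{Ln})$, uniformly in $(c,q)$. The maximum of all martingale terms over the grid is $O_P(\ell^{3/2}\sqrt{Ln})=O_P(n\ell^{-5/2})$.

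Combining these bounds with \eqref{gen} and Lemmas \ref{L2} and \ref{L3}, we obtain
\begin{equation}\label{exp}
S_I(c,q)=N(1-q)d+\int_G(d\,\omega+K\omega'\sgn H)\,dt+n\ell^{-1/2}(|d|+\ell^{-1})\,O_P(1).
\end{equation}
Here $\omega,\omega'$ are evaluated at $\log A_t$ and $H$ at $\sigma Z_t/c$, and the $O_P(1)$ term is uniform over the grid.

If $|d|\ge K\gamma$, then \eqref{om} gives
\[
|d|\omega-K|\omega'|\ge-K\gamma q-O(\ell^{-3/2}).
\]
If $q\le N/|I|$, then $q(|I|-N)\le N(1-q)$. Hence \eqref{exp} yields
\[
\sgn(d)\,S_I(c,q)\ge N(1-q)(|d|-K\gamma)-n\ell^{-1/2}(|d|+\ell^{-1})\,O_P(1).
\]
Under the conditions of the lemma, $N(1-q)\gtrsim n\eta$ and $|d|-K\gamma\gtrsim\eta(|d|+\ell^{-1})$. Since $\eta^2=\ell^{-1/3}$, the first term dominates.
\end{proof}

\noindent{\bf Proof of Theorems \ref{T1}(i) and \ref{T2}(i).}
By Lemma \ref{L2}, $\hat q\ge1-\eps_I-o(1)\ge q_0$ with probability tending to one, so Lemma \ref{L4} applies with $q=\hat q$. For large $n$, the inequality
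\[
|\log(\sigma/c)|\ge\frac{K\gamma}2+\frac{2\eta}{3\ell}
\]
implies $|d|\ge K\gamma+\eta/\ell$. Thus $S_I(c,\hat q)$ is positive at all grid points this far below $\sigma$, and negative at all grid points this far above it. The grid has mesh $\ell^{-2}=o(\eta/\ell)$ on the logarithmic scale, so $|\log(\hat\sigma_I/\sigma)|\le r_I$. The bound on $r_I$ follows from that on $\hat q$. This proves Theorem \ref{T1}(i).

Under {\bf A3}, the outlier proportions in the two windows satisfy $\eps_{I_1}+\eps_{I_2}\le\eps/\tau+o(1)$, which is bounded away from $1$. Theorem \ref{T1}(i) therefore applies to both windows, and the type I error of \eqref{test} tends to zero. Since $(1-\eps_{I_1})(1-\eps_{I_2})\ge1-\eps_{I_1}-\eps_{I_2}$,
\[
2(r_{I_1}+r_{I_2})\log n\le x^*+o_P(1).
\]
Under $H_1(\rho)$, the left side of \eqref{test} is at least $\rho-r_{I_1}-r_{I_2}$ with probability tending to one. Hence the type II error tends to zero when $x>x^*$. \hfill$\Box$

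\medskip
We turn to the lower bounds. Let $(\psi_t)_{t\ge1}$ be nonnegative functions with $\sum_t\int\psi_t=1$. We call this sequence \emph{attainable for the variance $v$} if the recursion
\begin{equation}\label{rec}
f_0=\delta_0,\qquad f_t=f_{t-1}*\phi_v-\psi_t
\end{equation}
gives $f_t\ge0$ for all $t\ge1$; here $\delta_0$ is the unit mass at zero. In that case, run a random walk with $N(0,v)$ steps and stop it at time $t$ and position $x$ with probability $\psi_t(x)/\{\psi_t(x)+f_t(x)\}$. By induction, $f_t$ is the sub-density of the unstopped walk. The stopping time $\zeta$ and the stopped position thus have joint law $\psi_t(x)\,dx$. This is an elementary case of Rost's (1971) criterion.

Such a rule defines an outlier mechanism for a process with zero drift. Starting from a clean observation, apply the rule to the increments of $U$. Replace all observations before the stopping time by independent $N(0,1)$ variables, keep the observation at the stopping time, and start again. Conditions {\bf A1} and {\bf A2} hold. \emph{If one sequence $(\psi_t)$ is attainable for two variances, the resulting data $(p_i,Y_i)$ have the same law under both.} The next two lemmas construct such sequences.

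\begin{lm}\label{L5}
For each $\alpha\in(0,1]$ and all sufficiently small $\Delta>0$, there is a sequence attainable for both variances $1$ and $1+\Delta$ such that
\[
P(\zeta>t)=\kappa\,t^{\kappa-1}\quad(t=1,2,\dots),\qquad \kappa=\frac\Delta2\Big(\frac1K+\alpha\Big).
\]
\end{lm}

\begin{proof}
Let $h_t=-\phi_t''=t^{-1}(1-x^2/t)\phi_t$, and define
\[
f_0=\delta_0,\qquad f_t=\frac\Delta2\,t^\kappa\Big\{(h_t)_++\frac\alpha t\phi_t\Big\},\qquad \psi_t=f_{t-1}*\phi_1-f_t .
\]
Write $|f_t|$ for total mass. Since $E(1-Z^2)_+=1/K$, we have $|f_t|=\kappa t^{\kappa-1}$ for $t\ge1$.

We first check that $\psi_t\ge0$. For $t=1$ this holds when $\Delta\le1$. For $t\ge2$, use $(h_{t-1})_+*\phi_1\ge(h_t)_+$ and $(h_t)_+\le\phi_t/t$ to get
\begin{align*}
\psi_t&\ge\frac\Delta2\,\phi_t\Big[\alpha\{(t-1)^{\kappa-1}-t^{\kappa-1}\}-\frac{t^\kappa-(t-1)^\kappa}t\Big]\\
&\ge\frac\Delta2\,\phi_t\,t^{\kappa-2}\{\alpha(1-\kappa)-2\kappa\}.
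\end{align*}
This is nonnegative for small $\Delta$. So $(\psi_t)$ is attainable for the variance $1$, with the stated tail.

Let $\tilde f_t$ solve \eqref{rec} with $v=1+\Delta$ and the same $\psi_t$. Subtracting the two recursions gives
\begin{equation}\label{duh}
\tilde f_t-f_t=\sum_{s=0}^{t-1}f_s*\chi_{t-s},\qquad
\chi_u=\phi_{u(1+\Delta)}-\phi_{u(1+\Delta)-\Delta}=\frac12\int_{u(1+\Delta)-\Delta}^{u(1+\Delta)}\phi_v''\,dv .
\end{equation}
It remains to show that $\tilde f_t\ge0$.

Suppose first that $|x|\ge3\sqrt t$. Each $f_s$ is the sum of a positive measure on $[-\sqrt s,\sqrt s]$ and a nonnegative multiple of $\phi_s$. We have $\phi_v''(y)\ge0$ for $|y|\ge\sqrt v$, and $\phi_s*\phi_v''=\phi''_{s+v}$. As $s+v\le2t$ in \eqref{duh}, every term of the sum is nonnegative at $x$.

For the remaining $x$, we claim that
\begin{equation}\label{app}
\Big\|\tilde f_t-f_t+\frac\Delta2t^\kappa h_t\Big\|_\infty\le C\Delta^2t^{\kappa-3/2}
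\end{equation}
with an absolute constant $C$. If $s\le t/2$, the variances $v$ occurring in $\chi_{t-s}$ satisfy $v\ge t/2$ and $|v-t|\le s+\Delta t$. Therefore
\[
|\phi_v''(x-y)-\phi_t''(x)|\les t^{-3/2}\big(|y|/\sqrt t+s/t+\Delta\big),
\]
and integration against $f_s(dy)$ gives
\[
\Big\|f_s*\chi_{t-s}+\frac\Delta2|f_s|h_t\Big\|_\infty\les\Delta t^{-3/2}|f_s|\big(\sqrt{s/t}+\Delta\big).
\]
Comparison with integrals yields
\[
\sum_{0\le s\le t/2}|f_s|=t^\kappa\{1+O(\Delta)\},\qquad \sum_{0\le s\le t/2}|f_s|\sqrt{s/t}\les\Delta t^\kappa .
\]
These terms thus contribute $-\frac\Delta2t^\kappa h_t+O(\Delta^2t^{\kappa-3/2})$ to \eqref{duh}. If $t/2<s<t$, then $f_s$ has Lipschitz constant $O(\Delta t^{\kappa-2})$, and $\|\phi_v'\|_1\le(t-s)^{-1/2}$. Integration by parts gives
\[
\|f_s*\chi_{t-s}\|_\infty\les\Delta^2t^{\kappa-2}(t-s)^{-1/2}.
\]
Summing over $s$ proves \eqref{app}.

Finally, $(h_t)_+-h_t\ge0$, so for $|x|\le3\sqrt t$ we obtain
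\[
\tilde f_t(x)\ge\Delta t^{\kappa-3/2}\{\alpha\phi(3)/2-C\Delta\}.
\]
This is positive for all $t$ once $\Delta$ is small.
\end{proof}

\noindent{\bf Proof of Theorems \ref{T1}(ii) and \ref{T2}(ii).}
Fix $y>0$ and $0<q<e^{-y/K}$. Apply Lemma \ref{L5} with $1+\Delta=e^{2y/\log n}$, choosing $\alpha$ so small that
\[
M:=\lim_n n^\kappa=e^{y(1/K+\alpha)}<1/q .
\]
The tail formula and $\kappa\to0$ give
\[
nP(\zeta>n)\to0,\qquad E(\zeta\wedge n)\to M,\qquad E(\zeta\wedge n)^2=o(n).
\]
Let $m\le n$ with $m/n$ bounded away from zero. By Chebyshev's inequality, the sum of $\lceil qm\rceil$ independent copies of $\zeta$ is at most $m$ with probability tending to one. The associated mechanisms, used on a stretch of $m$ observations, therefore produce at most $(1-q)m$ outliers with probability tending to one. They give the same law of the data for the dispersions $1$ and $e^{y/\log n}$.

Take $X_0=0$ and $a=0$. To enforce {\bf A3}, switch the mechanisms off once they have produced $\lfloor\eps n\rfloor$ outliers. If $(1-q)m\le\eps n$, the total variation distance between the two laws of the data then tends to zero.

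For Theorem \ref{T1}(ii), take $m=n$, $2x<y<K\log\frac1{1-\eps}$ and $q=1-\eps$. An estimate cannot be within $x/\log n$ of both log-dispersions, which proves the claim.

For Theorem \ref{T2}(ii), take $y=x$ and $1-\eps/\tau<q<e^{-x/K}$. Compare $\sigma_t\equiv1$ with a change from $1$ to $e^{x/\log n}$ at $s=\lfloor(1-\tau)n\rfloor/n$. Leave the observations up to time $s$ clean, and use the mechanisms on the remaining $m\sim\tau n$ observations. Then $(1-q)m\le\eps n$ for large $n$, so every test has risk at least $1-o(1)$. \hfill$\Box$

\begin{lm}\label{L6}
For each $b\in(1/2,1)$, there is a sequence attainable for both variances $1$ and $\lambda(b)^2$ such that $P(\zeta>t)\les t^{-b}$.
\end{lm}

\begin{proof}
Write $\nu,\mu,\lambda$ for the values at $b$. Let $B^1$ and $B^2$ be Brownian motions with dispersions $c_1=1$ and $c_2=\lambda$. We first find stopping times in continuous time and then move them to the integers.

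\emph{Step 1: a common exit law.}
Let $\pi_1$ have density proportional to $u_1\phi$ on $\{|z|<\nu\}$. Let $\pi_2$ have density proportional to $u_2(|z|)\phi(z)$ on $\{|z|>\mu\}$. Denote by $P_v$ the Ornstein--Uhlenbeck semigroup with generator $\frac12(u''-zu')$, killed on leaving the set in question, and by $u$ the corresponding function $u_1$ or $u_2(|\cdot|)$. Equation \eqref{hermite}, polynomial growth and optional stopping give $P_vu=e^{-bv}u$. Since $P_v$ is symmetric in $L^2(\phi)$,
\[
\int u\,(P_v1)\,\phi=e^{-bv}\int u\phi .
\]
Thus, started from $\pi_j$, the exit time is exponential with rate $b$.

Now fix $h\in(0,1)$ and let $V\sim\pi_j$ be independent of $B^j$. Consider the process
\[
c_j\sqrt h\,V+B^j_t-B^j_h,\qquad t\ge h .
\]
After division by $c_j\sqrt t$, it is the above Ornstein--Uhlenbeck process in the time $\log(t/h)$. Let $T$ be the first time at which its modulus equals $\nu\sqrt t$, and let $\xi$ be its value then. Since $c_1\nu=c_2\mu=\nu$, for both $j=1,2$ we have
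\[
P(T>t)=(h/t)^b\quad(t\ge h),\qquad \xi=\pm\nu\sqrt T ,
\]
with a fair sign independent of $T$. Moreover, $B^j_T-\xi=B_h^j-c_j\sqrt h\,V$ is centered and has variance $O(h)$.

\emph{Step 2: removal of the error.}
Repeat this construction on successive pieces of $B^j$, with independent copies of $V$. Stop at the end $T^h$ of the first piece that ends at or after time $1$, and let $\xi^h$ be the sum of the values $\xi$. The law of $(T^h,\xi^h)$ does not depend on $j$. Each piece has length at least $1$ with probability $h^b$, so the expected number of pieces is at most $h^{-b}$. Wald's identities give
\[
E(B^j_{T^h}-\xi^h)^2\les h^{1-b},\qquad P(T^h>1+t)\le t^{-b}\quad(t\ge1).
\]
Along a sequence $h\to0$, the pairs $(B^j,T^h)$ therefore converge weakly, for both $j$, to pairs $(B^j,T^j)$. The limits satisfy $T^j\ge1$ and $P(T^j>t)\les t^{-b}$, and the law of $(T^j,B^j_{T^j})$ does not depend on $j$.

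For each $t$, the independence of $(B^j_{\cdot\wedge t},T^h\wedge t)$ from the increments of $B^j$ after $t$ passes to the limit. So $T^j$ is a stopping time of a right-continuous filtration in which $B^j$ is a Brownian motion. This is the usual compactness argument for randomized stopping times (Baxter and Chacon, 1977).

\emph{Step 3: integer times.}
Let $D$ be independent of everything else, with $P(D>u)=\min\{1,1/u\}$. Rescale the stopped path of Step 2 by $D$ in time and $\sqrt D$ in space. We obtain a stopped Brownian path of duration at least $D$. Its duration still has tail $O(t^{-b})$, because $ED^b<\infty$.

Concatenate independent copies of this piece to form a Brownian motion, again denoted by $B^j$. Let $T_k$ be the end of the $k$th piece and $D_k$ its scale. Let $J$ be independent with $P(J=k)=\vartheta(1-\vartheta)^{k-1}$ for $k\ge1$, where $(1-\vartheta)/\vartheta=\lambda^2$. The law $Q$ of $(T_J,B^j_{T_J})$ does not depend on $j$, and $T_J$ has no atoms. Also,
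\[
P(T_J>t)\le EJ\cdot E(T_1\wedge t)/t\les t^{-b}.
\]

Let $\psi_t$ be the sub-density of $B^1_t$ on $\{\lceil T_J\rceil=t\}$. This sequence is attainable for the variance $1$ and has the required tail. By the strong Markov property, the solution of \eqref{rec} for the variance $\lambda^2$ is
\begin{equation}\label{ft}
\tilde f_t(x)=\phi_{\lambda^2t}(x)-\int_{s<t}\phi_{\lambda^2(t-s)-(\lambda^2-1)(\lceil s\rceil-s)}(x-y)\,Q(ds,dy).
\end{equation}
We must show that it is nonnegative.

The events $\{J>k,\ T_k<t,\ D_{k+1}>t-T_k\}$, $k\ge1$, are disjoint and contained in $\{T_J>t\}$. Moreover, $P(J>k)=\lambda^2P(J=k)$. Decomposing the density of $B_t^2$ over these events and $\{T_J<t\}$ gives
\begin{equation}\label{dom}
\phi_{\lambda^2t}(x)\ge\int_{s<t}\Big(1+\lambda^2\min\Big\{1,\frac1{t-s}\Big\}\Big)\phi_{\lambda^2(t-s)}(x-y)\,Q(ds,dy).
\end{equation}
Put $v=\lambda^2(t-s)$, and let $v'$ be the variance inside the integral in \eqref{ft}. Since $t$ is an integer, $\lceil s\rceil-s\le\min\{1,t-s\}$, and hence $t-s\le v'\le v$. Pointwise,
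\[
\phi_{v'}\le\sqrt{v/v'}\,\phi_v\le\Big(1+\frac{v-v'}{v'}\Big)\phi_v\le\Big(1+\lambda^2\min\Big\{1,\frac1{t-s}\Big\}\Big)\phi_v .
\]
Together with \eqref{ft} and \eqref{dom}, this proves $\tilde f_t\ge0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T3}.}
(i) We use the following theorem of Davis (1976). If $1/2<b\le1$ and $T$ is a bounded stopping time of a filtration in which $W$ is a standard Wiener process, then
\begin{equation}\label{davis}
\mu(b)^{2b}\,ET^b\le E|W_T|^{2b}\le\nu(b)^{2b}\,ET^b .
\end{equation}
Fix one of the two windows, with dispersion $\sigma$ and clean times $v_1<\dots<v_N$. For $j>N$, let $v_j$ be the last time in the window. By {\bf A1}, all $v_j$ are bounded stopping times. Put $\Delta_j=v_{j+1}-v_j$ and $\Delta_jW=W_{v_{j+1}}-W_{v_j}$.

Applying \eqref{davis} conditionally on $\mathcal F_{v_j}$ shows that
\[
|\Delta_jW|^{2b}-\nu(b)^{2b}\Delta_j^b\qquad\text{and}\qquad \mu(b)^{2b}\Delta_j^b-|\Delta_jW|^{2b}
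\]
have nonpositive conditional means. By the Burkholder--Davis--Gundy inequality, their second moments sum to at most $CE\sum_j\Delta_j^{2b}\le C$, because $2b>1$. Hence each of the two sums over $j$ is bounded above by $O_P(1)$. The terms with $j\ge N$ contribute $O_P(1)$, since at most one of them is nonzero. With $\Sigma=\sum_{j<N}\Delta_j^b$, we obtain
\[
\mu(b)^{2b}\,\Sigma-O_P(1)\le\sum_{j<N}|\Delta_jW|^{2b}\le\nu(b)^{2b}\,\Sigma+O_P(1).
\]
By {\bf A4}, $\Sigma\ge(n^\beta-1)n^{-b}\to\infty$. By Minkowski's inequality, the drift changes $R_I(b)$ by at most $\Sigma^{-1/(2b)}\int_0^1|a_t|dt=o_P(1)$. Therefore
\[
\mu(b)-o_P(1)\le R_I(b)/\sigma\le\nu(b)+o_P(1).
\]
The test statistic is thus at most $\log\lambda(b)+o_P(1)$ under $H_0$, and at least $\rho-\log\lambda(b)-o_P(1)$ under $H_1(\rho)$. Since $\log\lambda(b)<\rho/2$, both errors tend to zero.

(ii) Choose $b\in(\max\{\beta,1/2\},1)$ with $\lambda(b)=e^{\rho/2}$. Put
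\[
\theta=\frac{e^\rho}{1+e^\rho},\qquad s=\max\{\tau,(1-\tau)\theta\},\qquad t^*=s/\theta .
\]
Since $\theta>1/2>\tau$, we have $s\in[\tau,1-\tau]$ and $t^*\in[1-\tau,1)$. Take $X_0=0$ and $a=0$. Compare $\sigma_t\equiv1$ with a change from $e^{-\rho/2}$ to $e^{\rho/2}$ at time $s$. Our choices ensure that the integrated variances agree at $t^*$:
\begin{equation}\label{iv}
e^{-\rho}s+e^\rho(t^*-s)=t^* .
\end{equation}

On each side of $s$, the dispersions of the two models have ratio $\lambda(b)$. After scaling, Lemma \ref{L6} therefore supplies a common stopping distribution on each side. Starting at time $0$, use the first until $\lceil n^\beta\rceil$ clean observations have appeared. Replace all further observations by outliers until the index $\lceil nt^*\rceil$, which is kept clean. Then use the second until another $\lceil n^\beta\rceil$ clean observations have appeared, and replace all the rest.

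For any fixed $\delta>0$, the probability that either phase lasts more than $\delta n$ steps is at most a constant times
\[
n^\beta\,\frac{E(\zeta\wedge\delta n)}{\delta n}\les\delta^{-b}n^{\beta-b}\to0 .
\]
If a phase exceeds this limit with $\delta=\min\{\tau,1-t^*\}/2$, abandon it and leave all later observations clean. Then {\bf A4} holds surely for large $n$.

Apart from events of vanishing probability, the outlier patterns and the observed increments within both phases have the same law in the two models. Only the increment connecting the phases remains. Given the first phase, it is centered Gaussian. The first phase ends at a time $o_P(1)$, so by \eqref{iv} the variance of this increment tends to $t^*$ in probability in both models. The total variation distance between the two laws of the data therefore tends to zero. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
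\item Baxter, J. R. and Chacon, R. V. (1977). Compactness of stopping times. \emph{Z. Wahrsch. Verw. Gebiete} 40, 169--181.
\item Bibinger, M., Jirak, M. and Vetter, M. (2017). Nonparametric change-point analysis of volatility. \emph{Ann. Statist.} 45, 1542--1578.
\item Breiman, L. (1967). First exit times from a square root boundary. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} II(2), 9--16.
\item Brutsche, J. and Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.
\item Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} 49, 1347--1377.
\item Davis, B. (1976). On the $L^p$ norms of stochastic integrals and other martingales. \emph{Duke Math. J.} 43, 697--704.
\item Eguchi, S. and Masuda, H. (2025). Robustified Gaussian quasi-likelihood inference for volatility. arXiv:2510.02666.
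\item Fukasawa, M. (2010). Realized volatility with stochastic sampling. \emph{Stochastic Process. Appl.} 120, 829--852.
\item Goldenfeld, N., Martin, O., Oono, Y. and Liu, F. (1990). Anomalous dimensions and the renormalization group in a nonlinear diffusion process. \emph{Phys. Rev. Lett.} 64, 1361--1364.
\item Iacus, S. M. and Yoshida, N. (2012). Estimation for the change point of volatility in a stochastic differential equation. \emph{Stochastic Process. Appl.} 122, 1068--1092.
\item Lee, S. and Song, J. (2013). Minimum density power divergence estimator for diffusion processes. \emph{Ann. Inst. Statist. Math.} 65, 213--236.
\item Li, M. and Yu, Y. (2021). Adversarially robust change point detection. arXiv:2105.10417.
\item Li, Y., Mykland, P. A., Renault, E., Zhang, L. and Zheng, X. (2014). Realized volatility when sampling times are possibly endogenous. \emph{Econometric Theory} 30, 580--605.
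\item Rost, H. (1971). The stopping distributions of a Markov process. \emph{Invent. Math.} 14, 1--16.
\item Shepp, L. A. (1967). A first passage problem for the Wiener process. \emph{Ann. Math. Statist.} 38, 1912--1914.
\item Song, J. (2019). Robust test for dispersion parameter change in discretely observed diffusion processes. arXiv:1906.12208.
\item Song, J. and Lee, S. (2009). Test for parameter change in discretely observed diffusion processes. \emph{Stat. Inference Stoch. Process.} 12, 165--183.
\end{list}

\end{document}
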